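# A short proof that a simplex algorithm is efficient for classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Karnin showed that a simplex algorithm solves large-margin linear classification in polylogarithmically many pivot steps. Their proof rests on Vershynin's bound for shadows of Gaussian polytopes. We prove their theorem using no outside result except the Johnson–Lindenstrauss lemma. The pivot bound follows from Bernoulli's inequality, a translation of the objective, and a comparison of two optimal bases.

## 1 Introduction

Given $n$ examples in $\mathbb R^d$ that are separable with margin $\lambda$, the simplex algorithm of Hazan and Karnin [HK12] finds a separator in $\mathrm{poly}(\log n,1/\varepsilon)$ pivot steps. In a random low-dimensional subspace, the separator has margin $\lambda-\varepsilon$. The hard part is to make the pivot count polylogarithmic in the number of constraints, and [HK12] imports this from smoothed analysis.

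We give an elementary proof that includes this part. The algorithm keeps the original outline: project the data, perturb a linear program, and follow the shadow vertex rule. It differs in two choices. The noise goes into the right-hand side and the objective instead of the matrix, and the norm constraint is written so that a starting vertex is available for free.

### 1.1 Related work

The shadow vertex rule is due to Gass and Saaty [GS55], and its smoothed analysis to Spielman and Teng [ST04]. The proof in [HK12] uses Vershynin's shadow bound [Ver09], several lemmas on how the perturbed matrix affects feasibility and the starting vertex, and an embedding of $\ell_2$ into $\ell_1$. Dadush and Huiberts [DH20] simplified the Gaussian shadow bound, but their proof still analyzes sections of random simplices. Kelner and Spielman [KS06] perturb the right-hand side and use a random shadow plane. Their bound is polynomial in the number of constraints, which is too large here.

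The closest arguments are those of Bach, Black, Huiberts and Kafer [BBHK25], who perturb the right-hand side and use a random auxiliary objective, and of Bach and Huiberts [BH25]. From them we take the plan of showing that a typical basis has large slacks and large multipliers, after discarding very unlikely bases. The translation argument for multipliers is theirs too, as is the resulting gap in objective value, which has roots in the work of Kitahara and Mizuno [KM13].

We shorten this plan in two places.

- The slack estimate of [BBHK25] passes through a Chernoff bound on the number of violated constraints. With logistic noise, it reduces to Bernoulli's inequality.
- Their counts are geometric, using mean width in [BBHK25], and edge lengths and angles at neighboring shadow vertices in [BH25]. We add the objective gaps of an *arbitrary* pair of good bases. This needs no adjacency, and no information about the polyhedron except the range of one coordinate.

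## 2 Preliminaries

### 2.1 Linear classification

After multiplying each example by its label, the input consists of $A_1,\dots,A_n\in\mathbb R^d$ with $n\ge2$ and Euclidean norms $\|A_i\|\le1$. Its margin is
$$\lambda=\max_{\|x\|\le1}\min_i\langle A_i,x\rangle .$$
We assume $\lambda>0$ and fix a unit vector $x^*$ attaining it. Running times count operations on real numbers, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\varepsilon$.

### 2.2 Linear programming and logistic noise

Consider constraints $\langle a_i,z\rangle\le b_i$ for $i\in[m]$, where $z\in\mathbb R^D$, and the objectives
$$c_t=c+t\,\mathbf e_D,\qquad 0\le t\le1 .$$
A *basis* $B$ indexes $D$ linearly independent rows. Let $z^B$ be the point at which these rows are tight. The *slacks* of $B$ are the numbers $b_i-\langle a_i,z^B\rangle$ for $i\notin B$. Its *multipliers* at time $t$ are defined by $c_t=\sum_{i\in B}\pi_i(t)a_i$. For every $z$,
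$$\langle c_t,z^B-z\rangle=\sum_{i\in B}\pi_i(t)\,\big(b_i-\langle a_i,z\rangle\big).\tag{1}$$
Call $B$ *optimal at time $t$* if its slacks and multipliers are nonnegative. By (1), $z^B$ then maximizes $c_t$ over the feasible set.

A random variable $\xi$ is *logistic with scale $\sigma$* if $\Pr[\xi\ge x]=1/(1+e^{x/\sigma})$. It is symmetric, so $\Pr[|\xi|\ge x]\le2e^{-x/\sigma}$. Its density $f$ satisfies $|(\ln f)'(x)|=|\tanh(x/2\sigma)|/\sigma\le1/\sigma$.

### 2.3 Statement of the result

**Theorem 1** ([HK12, Theorem 1], with explicit bounds). *Suppose $\lambda>2\sqrt{\ln n/d}$ and $0<\varepsilon<\lambda$. There is a randomized simplex algorithm that uses $\tilde O(nd)$ preprocessing time and an expected $O(\varepsilon^{-7}\log^{4.5}(n/\varepsilon))$ pivot steps, each taking $\tilde O(n)$ time. With probability at least $1-1/n$, it outputs a subspace $V\subseteq\mathbb R^d$ of dimension $k=\min\{d,\Theta(\log n/\varepsilon^2)\}$ and a unit vector $h\in V$ such that*

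1. *$h$ has margin at least $\sqrt{\ln n/d}$ on the original data;*
2. *$h$ has margin at least $\lambda-\varepsilon$ on the data projected onto $V$.*

As in [HK12], the projection includes the normalizing factor $\sqrt{d/k}$. The margin in part 1 is written there as $O(\sqrt{\log n/d})$, with a lower bound intended.

**A worst-case pivot bound.** One may abandon a run after twice the bound on the expected number of pivots, and restart with fresh noise. By Markov's inequality, $\lceil\log_2n\rceil$ attempts are all abandoned with probability at most $1/n$. This gives a $\mathrm{poly}(\log n,1/\varepsilon)$ pivot bound that always holds, with success probability at least $1-2/n$.

## 3 Our Techniques

Call a basis *robust* if its slacks are at least $\delta$ and, at some time, its multipliers are at least $\mu$. A robust vertex beats every other robust vertex by $\mu\delta$ in its own objective. But the objectives differ only in their last coordinate. Hence two robust vertices must be well separated in that coordinate, which for us is the margin. The margin is bounded, so there are few robust vertices.

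The noise makes each basis nearly as likely to be robust as to be optimal at some time. For multipliers, this follows by translating $c$. For slacks, translating $b$ would force $\delta$ to be of order $\sigma/m$. Instead we use a property of logistic noise: demanding extra slack only raises the probability of feasibility to a power slightly above one. That power is the same for one constraint as for all of them.

To fit classification into this setting, we replace each parabola $s_j\ge x_j^2$ by finitely many tangents, a standard device in separable programming. The resulting program has nonnegative variables and right-hand sides, so the origin is a vertex.

## 4 Tool Set

### 4.1 Dimension reduction

**Theorem 2** (Johnson–Lindenstrauss; see [DG03, Lemma 2.2]). *Let $U\in\mathbb R^{k\times d}$ have orthonormal rows spanning a uniformly random subspace, and put $M=\sqrt{d/k}\,U$. For fixed $x\in\mathbb R^d$ and $0<\alpha<1$,*
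$$\Pr\Big[\,\big|\|Mx\|^2-\|x\|^2\big|>\alpha\|x\|^2\Big]\le2e^{-k\alpha^2/12}.$$

### 4.2 The number of vertices on a perturbed shadow path

**Theorem 3.** *Fix $a_1,\dots,a_m\in\mathbb R^D$ with $m\ge3$ and $\|a_i\|_1\le1$, and an interval $I$ of length $W$. Obtain $b$ and $c$ from fixed vectors by adding independent logistic noise of scale $\sigma$ to every coordinate. Let $N$ count the bases $B$ that have $z^B_D\in I$ and are optimal at some time in $[0,1]$. Then*
$$\mathbb E N\le1+e^2\Big(1+\frac{D\sqrt{W\ln m}}{\sigma}\Big).$$

*Proof.* Put $L=D\ln m$, $\mu=\sigma/D$ and $\delta=\sigma\ln(1+1/L)\ge\sigma/(2L)$. For a basis $B$, define two events:

- $S_B(x)$: all slacks are at least $x$, and $z^B_D\in I$.
- $T_B(x)$: at some time in $[0,1]$, all multipliers are at least $x$.

The first depends only on $b$ and the second only on $c$, so they are independent. Call $B$ *robust* if $S_B(\delta)$ and $T_B(\mu)$ both hold, and let $R$ be the number of robust bases.

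*Slacks.* Condition on $(b_i)_{i\in B}$, which fixes $z^B$, and let $p(x)$ be the conditional probability of $S_B(x)$. If $z^B_D\notin I$, then $p\equiv0$. Otherwise, the slacks are fixed numbers $w_i$ plus independent logistic noise. Since $e^{\delta/\sigma}=1+1/L$, Bernoulli's inequality gives
$$p(\delta)=\prod_{i\notin B}\frac1{1+(1+1/L)\,e^{-w_i/\sigma}}\ \ge\ \prod_{i\notin B}\Big(\frac1{1+e^{-w_i/\sigma}}\Big)^{1+1/L}=p(0)^{1+1/L}.$$
So either $p(0)\le e^{-L}=m^{-D}$ or $p(\delta)\ge p(0)/e$. Averaging,
$$\Pr[S_B(0)]\le e\Pr[S_B(\delta)]+m^{-D}.\tag{2}$$

*Multipliers.* Adding $\mu\sum_{i\in B}a_i$ to $c$ raises every multiplier of $B$ by $\mu$. This vector has $\ell_1$ norm at most $\sigma$, so the translation changes the density of $c$ by a factor of at most $e$. Thus
$$\Pr[T_B(0)]\le e\Pr[T_B(\mu)].\tag{3}$$
There are at most $m^D$ bases, so (2) and (3) yield
$$\mathbb EN=\sum_B\Pr[S_B(0)]\Pr[T_B(0)]\le1+e\sum_B\Pr[S_B(\delta)]\Pr[T_B(0)]\le1+e^2\,\mathbb ER.$$

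*Counting.* For each robust basis, choose a time witnessing $T_B(\mu)$. Let $B\ne B'$ be robust, with times $t,t'$ and vertices $z,z'$. The point $z'$ is feasible, and any row in $B\setminus B'$ has slack at least $\delta$ there. Hence (1) gives $\langle c_t,z-z'\rangle\ge\mu\delta$. By symmetry, $\langle c_{t'},z'-z\rangle\ge\mu\delta$. Adding,
$$(t-t')(z_D-z'_D)\ge2\mu\delta .$$
Sort the robust bases by time. Then their last coordinates increase as well. Summing over consecutive pairs and applying Cauchy–Schwarz,
$$(R-1)\sqrt{2\mu\delta}\le\sum\sqrt{\Delta t\,\Delta z_D}\le\sqrt W.$$
Since $2\mu\delta\ge\sigma^2/(D^2\ln m)$, the theorem follows. $\square$

### 4.3 The shadow vertex method

We recall the method and why it works. Assume that $z_D$ is bounded on the feasible set and that no basis has a zero slack. The latter holds almost surely when $b$ has a density.

Start from a basis that is optimal at time $0$, and increase $t$ toward $1$. When a multiplier $\pi_j$ is zero and decreasing, pivot: move along the direction $r$ given by $\langle a_j,r\rangle=-1$ and $\langle a_i,r\rangle=0$ for $i\in B\setminus\{j\}$, and replace $j$ by the first row that becomes tight.

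Differentiating $\langle c_t,r\rangle=-\pi_j(t)$ gives $r_D>0$. So the move is finite and strictly increases $z_D$, and no basis repeats. The new basis is optimal at the current time, because $c_t$ is a nonnegative combination of the retained rows. Thus the method visits distinct bases, each optimal at some time in $[0,1]$, and ends at a maximizer of $c_1$. A pivot takes $O(mD+D^3)$ operations.

## 5 Algorithm and Analysis

Set
$$\alpha=\frac{\varepsilon}{12},\qquad k=\min\Big\{d,\Big\lceil\frac{60\ln n}{\alpha^2}\Big\rceil\Big\},\qquad \rho=\frac1{\lceil k/\alpha\rceil},\qquad \eta=\frac{\rho}{20k},\qquad D=3k+1.$$

---

**Algorithm 1**

1. **Project.** Draw $U$ and $M$ as in Theorem 2, and put $\hat A_i=MA_i$. Report failure if some $\|\hat A_i\|>2$.

2. **Form the program.** The variables are $(u,v,s,\tau)\ge0$, where $u,v,s\in\mathbb R^k$ and $\tau$ is the last coordinate. Writing $x=u-v$, impose
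$$\begin{aligned}\tau-\langle\hat A_i,x\rangle&\le0&&(i\in[n]),\\ 2qx_j-s_j&\le q^2&&(j\in[k],\ q\in\rho\mathbb Z\cap[-1,1]),\\ \textstyle\sum_js_j&\le1.\end{aligned}\tag{4}$$
List all constraints as $\langle a_i,z\rangle\le\bar b_i$ for $i\in[m]$. The first $D$ are $-z_i\le0$. The rest are those of (4), divided by $5k$ so that $\|a_i\|_1\le1$.

3. **Perturb.** Draw $\xi\in\mathbb R^m$ and $\zeta\in\mathbb R^D$ with independent logistic entries of scale $\sigma=\eta/\ln(8m)$. Repeat the draw until all entries lie in $(-\eta,\eta)$. Put
$$b_i=\xi_i\ \ (i\le D),\qquad b_i=\bar b_i+2\eta+\xi_i\ \ (i>D),\qquad c=\zeta-\eta\mathbf 1.$$

4. **Pivot.** Run the shadow vertex method on $P=\{z:\langle a_i,z\rangle\le b_i\ \forall i\}$, starting from the basis $[D]$ with vertex $z^0=-(\xi_1,\dots,\xi_D)$. Let $z^1$ be the final vertex.

5. **Output.** Write $z^1-z^0=(u,v,s,\tau)$ and $x=u-v$. Return the row space $V$ of $U$ and $h=U^\top x/\|x\|$, or report failure if $x=0$.

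---

**Theorem 4.** *For $0<\varepsilon<\lambda$, Algorithm 1 makes an expected $O(k^3\varepsilon^{-1}\log^{1.5}m)$ pivot steps. With probability at least $1-1/n$, it finds $x\neq0$ with $\min_i\langle\hat A_i,x\rangle/\|x\|\ge\lambda-\varepsilon/2$.*

We need one lemma about the projection and one about the program.

**Lemma 5.** *With probability at least $1-1/n$, step 1 succeeds and some $w$ with $\|w\|\le1$ satisfies $\langle\hat A_i,w\rangle\ge\lambda-2\alpha$ for all $i$.*

*Proof.* By Theorem 2, $M$ preserves the squared norms of the $3n+1$ vectors $x^*$, $A_i$ and $A_i\pm x^*$ within a factor $1\pm\alpha$, except with probability at most $8n\cdot n^{-5}\le1/n$. (If $k=d$, it preserves them exactly.) In that case $\|\hat A_i\|\le2$, and
$$4\langle\hat A_i,Mx^*\rangle=\|M(A_i+x^*)\|^2-\|M(A_i-x^*)\|^2\ge4\lambda-4\alpha.$$
Take $w=Mx^*/(1+\alpha)$. $\square$

**Lemma 6.** *The set $P-z^0$ contains every nonnegative solution of (4). Conversely, each $(u,v,s,\tau)\in P-z^0$ is nonnegative, and $x=u-v$ satisfies*
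$$\|x\|^2\le1+3\alpha,\qquad \tau\le\min_i\langle\hat A_i,x\rangle+\alpha\le3.$$

*Proof.* In the coordinates $y=z-z^0$, the first $D$ constraints say $y\ge0$. Every other right-hand side exceeds $\bar b_i$ by $2\eta+\xi_i-\langle a_i,z^0\rangle\in(0,4\eta)$. So $P-z^0$ is defined by $y\ge0$ and (4), with each right-hand side of (4) raised by an amount between $0$ and $20k\eta=\rho$. This proves the first claim.

For the converse, $s_j\le1+\rho$, so the constraints with $q=\pm1$ give $|x_j|\le1+\rho$. Choose a grid point $q$ within $\rho$ of $x_j$. Then
$$x_j^2=2qx_j-q^2+(x_j-q)^2\le s_j+2\rho.$$
Summing gives $\|x\|^2\le1+3k\rho\le1+3\alpha$. The bounds on $\tau$ follow from the first line of (4), since $\rho\le\alpha\le1/12$ and $\|\hat A_i\|\le2$. $\square$

*Proof of Theorem 4.* The origin satisfies (4), so $z^0\in P$ by Lemma 6. Every coordinate of $c$ is negative, so the basis $[D]$ is optimal at time $0$. Lemma 6 also shows that $z_D\in[-1,4]$ on $P$. Hence Section 4.3 applies.

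**Pivot steps.** Fix a projection that passes step 1. Every visited basis is counted by $N$ in Theorem 3, with $I=[-1,4]$. A draw in step 3 is rejected with probability at most $(m+D)\cdot2e^{-\eta/\sigma}\le1/2$, so conditioning on acceptance at most doubles $\mathbb EN$. The expected number of pivots is therefore
$$O\big(D\sqrt{\ln m}/\sigma\big)=O\big(k^3\varepsilon^{-1}\log^{1.5}m\big).$$

**Margin.** Assume the conclusion of Lemma 5, and let $w^+,w^-$ be the positive and negative parts of $w$. The point
$$y^*=\big(w^+,\,w^-,\,(w_j^2)_{j\in[k]},\,\lambda-2\alpha\big)\in[0,1]^D$$
satisfies (4), so it lies in $P-z^0$. The point $y=z^1-z^0=(u,v,s,\tau)$ maximizes $c+\mathbf e_D$ over this set. Since $y\ge0$ and $c\in(-2\eta,0)^D$,
$$\tau\ge\tau+\langle c,y\rangle\ge\lambda-2\alpha+\langle c,y^*\rangle\ge\lambda-2\alpha-2\eta D\ge\lambda-3\alpha.$$
By Lemma 6, $\langle\hat A_i,x\rangle\ge\lambda-4\alpha>0$ for all $i$, and $\|x\|\le1+2\alpha$. The margin is thus at least $(\lambda-4\alpha)/(1+2\alpha)\ge\lambda-6\alpha=\lambda-\varepsilon/2$. $\square$

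*Proof of Theorem 1.* We have $k=O(\log n/\varepsilon^2)$ and $m=n+O(k^2/\varepsilon)$. Theorem 4 therefore gives the stated number of pivots, each costing $O(mD+D^3)=\tilde O(n)$. Drawing $U$ by orthonormalizing Gaussian vectors and projecting the data takes $O(dk^2+ndk)=\tilde O(nd)$ time. Steps 2 and 3 take $\tilde O(n)$ time, with at most two draws in expectation.

The output $h$ is a unit vector in $V$. On the event in Theorem 4, for all $i$,
$$\sqrt{d/k}\,\langle A_i,h\rangle=\langle\hat A_i,x\rangle/\|x\|\ge\lambda-\varepsilon/2 .$$
This proves part 2, and shows that the margin in $\mathbb R^d$ is at least $\frac\lambda2\sqrt{k/d}$. Part 1 follows because $k\lambda^2\ge4\ln n$. When $k=d$ this is the hypothesis on $\lambda$, and otherwise it holds since $k\ge60\ln n/\alpha^2$ and $\alpha<\lambda$. $\square$

## 6 Discussion

The pivot bound uses only two features of the classification program: its rows are bounded, and so is its objective. Leaving the matrix unperturbed makes slacks and multipliers independent, and lets the starting vertex survive the noise. The tangent constraints yield the margin $\lambda-\varepsilon$ directly, with no embedding into $\ell_1$.

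We have not optimized the exponents. Even so, for $\varepsilon=\lambda/2$ the bound is $O(\lambda^{-7}\log^{4.5}(n/\lambda))$ pivots, compared with roughly $\lambda^{-14}\log^{11}n$ in [HK12]. Theorem 3 needs a perturbed objective, so it does not reprove Vershynin's bound for a fixed plane. Theorem 1 does not require that bound, since the algorithm chooses its own noise.
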